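\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\RH}{\mathcal{RH}}
\newcommand{\bPi}{\bar{\Pi}}
\DeclareMathOperator{\tr}{tr}

\title{Hierarchical $\Htwo$ Control with Guaranteed Design of Clusters and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical controller measures and actuates a network through weighted
averages over $r$ clusters. Xue and Chakrabortty found the $\Htwo$ optimal
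controller for given clusters and weights, and bounded its gap to the
unconstrained optimum from above. In this paper we optimize over the clusters
and weights as well. Under the standard $\Htwo$ assumptions, we first bound the
gap from both sides by one explicit residual. For stable plants with diagonal
control and noise weights, this yields a polynomial-time design whose gap is
within a factor $O(\kappa)$ of the global optimum, where
$\kappa=\|G_{12}\|_\infty^2\|G_{21}\|_\infty^2$. For every fixed $r\ge2$, this
order in $\kappa$ is the best possible unless $\mathrm P=\mathrm{NP}$. For the
same plants, a larger number of clusters, independent of the network size,
reduces the factor to $1+\epsilon$ up to an arbitrarily small additive term.
For unstable plants, deciding whether three clusters can stabilize the network
is already NP-hard.
\end{abstract}

\noindent\textbf{Index Terms:} Optimal Control, Network Systems, Clustering,
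Approximation Algorithms.

\section{Introduction}

An optimal controller for a network usually connects every sensor to every
actuator, which large power or sensor networks cannot afford. One remedy is to
divide the network into clusters and give each cluster a coordinator that
handles a single averaged signal. The performance then depends on how the
clusters and the averaging weights are chosen.

Xue and Chakrabortty \cite{xc} showed that this structure is quadratically
invariant \cite{rl} for every plant. Their Theorem 3.3 gives the optimal
controller for a \emph{given} hierarchy. Their Theorem 5.3 bounds the resulting
increase $\Delta$ of the squared $\Htwo$ norm by $2\xi J_*+\xi^2$, where $J_*$
is the unconstrained optimal norm and $\xi$ measures a projection error. They
reduce $\xi$ by k-means and leave the weights to future work. Since the bound is
one-sided, it does not compare the resulting hierarchy with the best one.
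Related LQR designs select clusters and weights \cite{xc2}, or a decomposition
of the cost \cite{jing}, also through upper bounds. The joint design of sensor
and actuator matrices in \cite{yang} reaches stationary points. Guarantees and
hardness results are available for selecting sensors from a finite list
\cite{tz,ye}, which is a different feasible set. We know of no approximation
guarantee for the hierarchical $\Htwo$ problem.

In this paper we provide such a guarantee and show that its order is optimal.
The starting point is the estimate
$\delta^2\le\Delta\le\gamma_u^2\gamma_y^2\delta^2$, valid for every hierarchy
that can stabilize the plant. Here $\delta$ is a residual of the unconstrained
optimal closed loop, and $\gamma_u,\gamma_y$ are $\mathcal H_\infty$ gains. The
proof also removes the term $2\xi J_*$ from the bound of \cite{xc}. For stable
plants with diagonal control and noise weights, we then design clusters, weights
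and controller with a gap at most $O(\kappa)$ times the global optimum, where
$\kappa=\|G_{12}\|_\infty^2\|G_{21}\|_\infty^2$. For large $\kappa$, we prove
that a ratio below a constant multiple of $\kappa$ is NP-hard to achieve. This
holds even when the design may use any fixed number of clusters and competes
only with two.

Several tools are borrowed. The upper bound uses oblique projections in the way
Xu and Zikatanov \cite{xz} do for Galerkin methods. Clustering rows and columns
separately is the standard approach to co-clustering \cite{adk,jsb}. Our
refinement step combines greedy low-rank pursuit \cite{sgs} with exponential
grids \cite{hm}. The hardness proof uses Label Cover \cite{raz} and the long
code \cite{bgs}. Its new ingredient is a plant in which causality makes the
input and output errors multiply.

Section II states the joint design problem, and Section III proves the
two-sided bound. Section IV presents the designs, and Section V their limits.
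Section VI applies the bound to a consensus network, and Section VII concludes.
The longer proofs are in the Appendix.

\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean norm of a
vector, the Frobenius norm of a matrix and the $\Htwo$ norm of a transfer
function matrix (TFM). We write $\|\cdot\|_\infty$ for the $\mathcal H_\infty$
norm, $\bar\sigma$ for the largest singular value, and $G^\sim(s)=G(-s)^T$. The
stable proper and stable strictly proper real-rational TFMs form $\RH_\infty$
and $\RH_2$. The solution of $A\Phi+\Phi A^T+BB^T=0$ is $\mathrm{LYAP}(A,B)$.
In the running times of our designs, Riccati equations, linear matrix equations
and symmetric eigenvalue problems count as solvable in polynomial time. The
hardness results refer to the Turing model with rational data.

\section{Problem Formulation}

Consider the continuous-time plant
\begin{equation}
G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}
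=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right]
\end{equation}
with control $u\in\mathbb R^{n_u}$ and measurement $y\in\mathbb R^{n_y}$. In a
network, $B_2$ and $C_2$ are block-diagonal with one block per subsystem. Our
bounds and designs do not need this structure, and our hard instances have it.
We assume the following throughout.
\begin{itemize}
\item[A1.] $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.
\item[A2.] $D_{12}^TD_{12}=I$ and $D_{21}D_{21}^T=I$.
\item[A3.] Every imaginary-axis mode of $A$ is controllable from $B_1$ and
observable from $C_1$.
\item[A4.] $D_{12}^TC_1=0$ and $B_1D_{21}^T=0$.
\end{itemize}
These are the assumptions of \cite{xc}, with the two positive definite matrices
in A2 normalized by a change of coordinates in $u$ and $y$. Section III allows
arbitrary subspaces, so the normalization loses nothing there. For Section IV it
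loses nothing when the two matrices are diagonal, since it then only rescales
the weights.

The closed loop under a controller $K$ is
$f(G,K)=G_{11}+G_{12}K(I-G_{22}K)^{-1}G_{21}$. Let $K_*$ be the unconstrained
$\Htwo$ optimal controller, with regulator gain $F_*$ and Kalman gain $L_*$,
signed so that $A+B_2F_*$ and $A+L_*C_2$ are Hurwitz. Put $\Psi_*=f(G,K_*)$ and
$J_*=\|\Psi_*\|$.

\begin{definition}
Let $P=(P_u,P_y)$ be a pair of matrices with orthonormal rows and with $n_u$ and
$n_y$ columns. Let $\mathcal S(P)$ be the set of controllers
$P_u^T\tilde KP_y$ with $\tilde K$ proper and real-rational. The
\emph{optimality gap} of $P$ is
\[
\Delta(P)=\inf\{\|f(G,K)\|^2-J_*^2:\ K\in\mathcal S(P),\ K\text{ stabilizes }G\},
\]
with $\inf\emptyset=\infty$. We write $\Pi_u=P_u^TP_u$ and $\bPi_u=I-\Pi_u$, and
likewise for $y$.
\end{definition}

Call $P$ \emph{admissible} if $(A,B_2P_u^T)$ is stabilizable and $(P_yC_2,A)$ is
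detectable. In this case the infimum is attained by the standard $\Htwo$
controller of the plant with $P_u^T$ and $P_y$ absorbed into it, which takes two
Riccati equations \cite[Theorem 3.3]{xc}.

\begin{definition}
An \emph{$r$-cluster projection} is specified by a partition of the indices into
at most $r$ clusters and by a weight vector $w$ that is not identically zero on
any cluster. It has one row per cluster, equal to the normalized restriction of
$w$ to that cluster. The pair $P$ is an \emph{$r$-hierarchy} if both $P_u$ and
$P_y$ are $r$-cluster projections.
\end{definition}

As in \cite[Section V]{xc}, the inputs and the outputs may be partitioned
differently. The problem of this paper is
\begin{equation}\label{prob}
\Delta_r=\inf\{\Delta(P):\ P\text{ is an $r$-hierarchy}\}.
\end{equation}
For Hurwitz $A$ we set $\kappa=\|G_{12}\|_\infty^2\|G_{21}\|_\infty^2\ge1$.

\section{Two-Sided Bound on the Optimality Gap}

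We begin with two standard facts.

\begin{lemma}[\cite{zdg}]\label{youla}
Let $A+B_2F$ and $A+LC_2$ be Hurwitz. The stabilizing controllers with finite
cost are
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+B_2u-L(y-C_2\hat x),\qquad u=F\hat x+Q(y-C_2\hat x),
\qquad Q\in\RH_2,
\end{equation}
and $f(G,K)=T_{11}+T_{12}QT_{21}$, where
\begin{equation}\label{T}
\begin{bmatrix}T_{11}&T_{12}\\T_{21}&0\end{bmatrix}=
\left[\begin{array}{cc|cc}
A+B_2F&-B_2F&B_1&B_2\\0&A+LC_2&B_1+LD_{21}&0\\\hline
C_1+D_{12}F&-D_{12}F&0&D_{12}\\0&C_2&D_{21}&0\end{array}\right].
\end{equation}
\end{lemma}

\begin{lemma}[Kato; see \cite{xz}]\label{kato}
If $E\ne0,I$ is a bounded idempotent operator on a Hilbert space, then $E$ and
$I-E$ have the same operator norm. Hence
$\bar\sigma(I-E)\le\max\{1,\bar\sigma(E)\}$ for every idempotent matrix $E$.
\end{lemma}

Let $Q_*$ be the parameter of $K_*$. The closed loops in Lemma \ref{youla} form
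an affine set whose element of least norm is $\Psi_*$. Each of them therefore
satisfies
\begin{equation}\label{pyth}
\|f(G,K)\|^2-J_*^2=\|f(G,K)-\Psi_*\|^2=\|T_{12}(Q-Q_*)T_{21}\|^2 .
\end{equation}
Lessard and Lall \cite{ll} evaluate the cost of a triangular constraint from the
same viewpoint.

Put $V_u=\bPi_uD_{12}^T$ and $V_y=D_{21}^T\bPi_y$, and define the residuals
\[
\delta_u=\|V_u\Psi_*\|,\qquad\delta_y=\|\Psi_*V_y\|,\qquad
\delta^2=\delta_u^2+\delta_y^2-\|V_u\Psi_*V_y\|^2 .
\]
Since $V_u$ and $V_y$ are contractions,
\begin{equation}\label{split}
\max\{\delta_u^2,\delta_y^2\}\le\delta^2\le\delta_u^2+\delta_y^2 .
\end{equation}
Both $\delta_u$ and $\delta_y$ are computed from matrices that do not depend
on $P$.

\begin{lemma}\label{gram}
We have $\delta_u^2=\tr(\bPi_u\Sigma_u)$ and $\delta_y^2=\tr(\bPi_y\Sigma_y)$,
where
\[
\Sigma_u=F_*\,\mathrm{LYAP}(A+B_2F_*,L_*)\,F_*^T,\qquad
\Sigma_y=L_*^T\,\mathrm{LYAP}((A+L_*C_2)^T,F_*^T)\,L_* .
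\]
\end{lemma}
\begin{proof}
By A2 and A4, $D_{12}^T\Psi_*$ is the optimal map from the disturbance to $u$.
It equals $-F_*(sI-A-B_2F_*)^{-1}L_*$ times the map from the disturbance to the
Kalman innovation. The latter map is co-inner \cite{zdg}, which gives the first
formula. The second follows by transposing the plant.
\end{proof}

Thus $\Sigma_u$ is the covariance of the unconstrained optimal control signal.
If $P$ is admissible, the gains in Lemma \ref{youla} can be chosen with
$F=\Pi_uF$ and $L=L\Pi_y$. We call such gains \emph{compatible} with $P$.

\begin{theorem}\label{gap}
Every pair $P$ satisfies $\Delta(P)\ge\delta^2$. If $P$ is admissible, then for
all compatible gains
\begin{equation}\label{two}
\delta^2\ \le\ \Delta(P)\ \le\ \|T_{12}(Q_*-\Pi_uQ_*\Pi_y)T_{21}\|^2\ \le\
\gamma_u^2\gamma_y^2\,\delta^2,
\end{equation}
where $\gamma_u=\max\{1,\|T_{12}\bPi_u\|_\infty\}$ and
$\gamma_y=\max\{1,\|\bPi_yT_{21}\|_\infty\}$. In particular, if $A$ is Hurwitz,
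then $\delta^2\le\Delta(P)\le\kappa\delta^2$ for every $P$.
\end{theorem}
\begin{proof}
Let $\mathcal Z$ be the space of complex matrices $Z$ with $V_uZ=0$ and
$ZV_y=0$. The matrices $V_u^TV_u$ and $V_yV_y^T$ are orthogonal projectors, so
the orthogonal projection onto $\mathcal Z$ is
$Z\mapsto(I-V_u^TV_u)Z(I-V_yV_y^T)$. It follows that
\begin{equation}\label{dist}
\delta^2=\frac1{2\pi}\int_{-\infty}^{\infty}
\mathrm{dist}(\Psi_*(j\omega),\mathcal Z)^2\,\mathrm d\omega .
\end{equation}
By A2 and A4,
\[
D_{12}^Tf(G,K)=K(I-G_{22}K)^{-1}G_{21},\qquad
f(G,K)D_{21}^T=G_{12}(I-KG_{22})^{-1}K .
\]
For $K\in\mathcal S(P)$ we have $\bPi_uK=0$ and $K\bPi_y=0$, so $f(G,K)$ takes
values in $\mathcal Z$. Now (\ref{pyth}) and (\ref{dist}) give the lower bound.

With compatible gains and $Q=\Pi_uQ_*\Pi_y$, the controller (\ref{obs}) reads
only $\Pi_yy$ and produces $u=\Pi_uu$. It lies in $\mathcal S(P)$, so
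(\ref{pyth}) gives the middle inequality.

For the last inequality, compatibility, A2 and A4 turn (\ref{T}) into
\begin{equation}\label{ids}
V_uT_{11}=0,\qquad T_{11}V_y=0,\qquad V_uT_{12}=\bPi_u,\qquad T_{21}V_y=\bPi_y .
\end{equation}
Fix a frequency. By (\ref{ids}), $T_{12}V_u$ and $V_yT_{21}$ are idempotent, and
their operator norms are at most $\gamma_u$ and $\gamma_y$. By Lemma \ref{kato},
the same bounds hold for $\Theta_u=I-T_{12}V_u$ and $\Theta_y=I-V_yT_{21}$.

The map $\mathcal E(Z)=\Theta_uZ\Theta_y$ fixes $\mathcal Z$ pointwise. It takes
values in $\mathcal Z$, because $V_u\Theta_u=0$ and $\Theta_yV_y=0$. It is
therefore idempotent, and its operator norm with respect to the Frobenius norm
is at most $\gamma_u\gamma_y$. Since $I-\mathcal E$ vanishes on $\mathcal Z$, a
second use of Lemma \ref{kato} gives
\[
\|Z-\mathcal E(Z)\|\le\gamma_u\gamma_y\,\mathrm{dist}(Z,\mathcal Z).
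\]
By (\ref{ids}), $\mathcal E(\Psi_*)=T_{11}+T_{12}\Pi_uQ_*\Pi_yT_{21}$. Taking
$Z=\Psi_*(j\omega)$ and integrating proves (\ref{two}). For Hurwitz $A$, the
gains $F=0$ and $L=0$ are compatible with every $P$, and then $T_{12}=G_{12}$
and $T_{21}=G_{21}$.
\end{proof}

The number $\xi$ of \cite[Theorem 5.3]{xc} enters its proof as an upper estimate
of $\|T_{12}(Q_*-\Pi_uQ_*\Pi_y)T_{21}\|$. For compatible gains, (\ref{two}) thus
replaces $2\xi J_*+\xi^2$ by $\xi^2$. The lower bound is what allows a
comparison with the best hierarchy, to which we now turn.

\section{Design of Clusters and Weights}

\subsection{Reduction to k-Means}

Given Euclidean points with nonnegative masses, weighted k-means asks for $r$
centers that minimize the mass-weighted sum of squared distances to the nearest
center. We fix a polynomial-time algorithm that solves it, for every $r$, within
an absolute constant factor $\alpha\ge1$. Local search is one such algorithm
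\cite{kan}, with the masses acting as multiplicities.

\begin{lemma}\label{km}
Let $\Sigma$ be the Gram matrix of vectors $x_i$. Consider minimizing
$\tr(\bPi\Sigma)$ over $r$-cluster projections.
\begin{itemize}
\item[(a)] For prescribed nonzero weights $w_i$, this is k-means for the points
$x_i/w_i$ with masses $w_i^2$.
\item[(b)] For free weights, the minimum is the least sum of squared distances
from the $x_i$ to a union of $r$ lines through the origin. It is reached within
a factor $2\alpha$ as follows. Run k-means on the points $x_ix_i^T/\|x_i\|^2$
with masses $\|x_i\|^2$, placing zero vectors arbitrarily. On each cluster, take
as weights a leading eigenvector of the corresponding principal block of
$\Sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
A cluster $\mathcal I$ contributes $\min_c\sum_{i\in\mathcal I}\|x_i-w_ic\|^2$
to $\tr(\bPi\Sigma)$, which proves (a). For (b), let its block of $\Sigma$ have
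eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and trace $t>0$. The least
contribution over all weights is $t-\lambda_1$. It is attained at a leading
eigenvector and equals the cost of the best line. The k-means cost of the same
cluster is $t-\sum_k\lambda_k^2/t$, and
\[
t-\lambda_1\ \le\ t-\sum_k\lambda_k^2/t\ \le\ (t^2-\lambda_1^2)/t\ \le\ 2(t-\lambda_1).
\]
Both costs vanish if $t=0$. Summing over the clusters proves (b).
\end{proof}

Part (a) is due to \cite{xc2}. Representing lines by rank-one projectors, as in
(b), is classical \cite{chs}.

\begin{theorem}\label{design}
Let $\hat P$ be the $r$-hierarchy obtained, in polynomial time, by applying
Lemma \ref{km}(b) to $\Sigma_u$ and $\Sigma_y$.
\begin{itemize}
\item[(i)] If $A$ is Hurwitz, then $\Delta(\hat P)\le4\alpha\kappa\,\Delta_r$.
\item[(ii)] For any $A$, if $\hat P$ is admissible, then
$\Delta(\hat P)\le4\alpha\gamma_u^2\gamma_y^2\,\Delta_r$ for all gains
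compatible with $\hat P$.
\item[(iii)] Suppose instead that weights $w_u,w_y$ without zero entries are
prescribed, and that there are stabilizing gains of the form $F=w_uF_0$ and
$L=L_0w_y^T$. Then Lemma \ref{km}(a) gives an admissible $r$-hierarchy whose gap
is at most $2\alpha\|T_{12}\|_\infty^2\|T_{21}\|_\infty^2$ times that of any
$r$-hierarchy with these weights.
\end{itemize}
\end{theorem}
\begin{proof}
For any $r$-hierarchy $P$, (\ref{split}), Lemmas \ref{gram} and \ref{km}, and
the lower bound of Theorem \ref{gap} give
\[
\delta(\hat P)^2\le\delta_u(\hat P)^2+\delta_y(\hat P)^2
\le2\alpha\big(\delta_u(P)^2+\delta_y(P)^2\big)\le4\alpha\Delta(P).
\]
The upper bound of Theorem \ref{gap} then yields (i) and (ii). In (iii), the
same chain holds with $\alpha$ in place of $2\alpha$. The given gains are
compatible with every partition, since $\Pi_uw_u=w_u$ and $\Pi_yw_y=w_y$.
\end{proof}

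\subsection{Refinement with Additional Clusters}

The factor $\kappa$ can be traded for more coordinators.

\begin{theorem}\label{refine}
Let $A$ be Hurwitz and $\epsilon,\zeta\in(0,1)$. In time polynomial in the plant
dimensions, $\kappa$, $1/\epsilon$ and $\log(1/\zeta)$, one can find an
$R$-hierarchy $P$ with
\[
\Delta(P)\le(1+\epsilon)\Delta_r+\zeta J_*^2,\qquad
R\le\exp\!\Big(O\Big(\frac{r\kappa^2}{\epsilon}\log^2\frac{2\kappa}{\epsilon}\Big)\Big)
\log\frac2\zeta .
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

With $\zeta=\epsilon$, the squared closed-loop norm is at most $1+\epsilon$
times its infimum over all $r$-hierarchies. The bound on $R$ does not involve
the size of the network, although it is too large to serve as a practical
recommendation.

\section{Limits of the Design}

\subsection{Sharpness of the Gap Bound}

Let $\phi=1/(1+s)$ and $z=(1-s)/(1+s)$, so that $\phi=(1+z)/2$. Every
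$X\in\Htwo$ has a Laguerre expansion
\begin{equation}\label{lag}
X=\phi\sum_{k\ge0}X_kz^k,\qquad\|X\|^2=\tfrac12\sum_{k\ge0}\|X_k\|^2 .
\end{equation}
The next lemma builds a network with a prescribed optimal controller.

\begin{lemma}\label{real}
Let $g,h\ge1$ be integers. Let $H=H_0+zH_1$ have $\nu$ columns and
$\|H\|_\infty\le1$, and let $K^\circ=\phi(K^\circ_0+zK^\circ_1+z^2K^\circ_2)$ be
$\nu\times\nu$, all with rational coefficients. One can construct in polynomial
time a network of $\nu$ single-input, single-output subsystems that satisfies
A1--A4, with $A$ Hurwitz, $G_{22}=0$, $K_*=K^\circ$ and
\[
G_{12}=\begin{bmatrix}g\phi H\\\phi I\\I\end{bmatrix},\qquad
G_{21}=\begin{bmatrix}h\phi H^T&\phi I&I\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

For this plant $\|G_{12}\|_\infty^2\le g^2+2$ and $\|G_{21}\|_\infty^2\le h^2+2$,
so $\kappa\le9g^2h^2$. The stabilizing controllers with finite cost are the
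$K\in\RH_2$. With $D=K-K^\circ$, the gap of $K$ is $\|G_{12}DG_{21}\|^2$, and
\begin{equation}\label{blocks}
\|G_{12}DG_{21}\|\ge\max\{\|D\|,\ gh\|\phi^2HDH^T\|\}.
\end{equation}

\begin{example}\label{ex}
Take
\[
H=\tfrac12\begin{bmatrix}z&1\end{bmatrix},\qquad
K^\circ=\phi\begin{bmatrix}0&-1\\-1&z\end{bmatrix},\qquad
P_u=P_y=\begin{bmatrix}1&0\end{bmatrix}.
\]
Since $\bPi_uK^\circ H^T=0$, we have
$\delta_u^2=\|\bPi_uK^\circ G_{21}\|^2\le2$. By symmetry, $\delta^2\le4$. For
$K=\mathrm{diag}(k,0)$ we get $HDH^T=(z^2k+\phi z)/4$. Because $k$ is stable, it
cannot change the coefficient of $\phi z$ in $\phi^2HDH^T$, which is $1/16$.
Hence $\Delta(P)\ge g^2h^2/512$. The upper bound $\kappa\delta^2$ is thus
attained up to an absolute constant for all $g$ and $h$. In particular, the
product of the two squared gains cannot be replaced by their sum.
\end{example}

\subsection{Hardness of Approximation}

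The mechanism of Example \ref{ex} limits every polynomial-time design.

\begin{theorem}\label{hard}
For every integer $R\ge2$ there is a constant $c_R>0$ with the following
property. Fix integers $g,h\ge1$ with $c_Rg^2h^2>16$. Consider networks with $A$
Hurwitz, $\|G_{12}\|_\infty^2\le g^2+2$ and $\|G_{21}\|_\infty^2\le h^2+2$.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes the
following cases, even when $K_*$ is given.
\begin{itemize}
\item[(a)] Some $2$-hierarchy with unit weights and $P_u=P_y$ has gap at most $16$.
\item[(b)] Every $R$-hierarchy, with any weights, has gap at least $c_Rg^2h^2$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

On these instances the gap of a controller with rational coefficients is
computed exactly from a Lyapunov equation. A design with at most $R$ clusters
and gap below $(c_Rg^2h^2/16)\Delta_2$ would therefore separate (a) from (b).
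Since $\kappa\le9g^2h^2$ and $\Delta_r\le\Delta_2$, the ratio $O(\kappa)$ of
Theorem \ref{design}(i) has the optimal order as $\kappa\to\infty$, for every
fixed $r\ge2$. The same holds for Theorem \ref{design}(iii) with stable plants,
unit weights and $F=0$, $L=0$.

Without a stability assumption, no finite ratio can be guaranteed in general.
The reason is graph coloring, which also arises in the construction of input
matrices \cite{zz}.

\begin{proposition}
For networks satisfying A1--A4, deciding whether $\Delta_3<\infty$ is NP-hard.
\end{proposition}
\begin{proof}
Take a graph without isolated vertices, and create one subsystem per vertex. For
the $k$th edge and each of its endpoints $i$, give subsystem $i$ a state with
$\dot x_{ik}=kx_{ik}+u_i$. Let $y_i$ measure the sum of the states of subsystem
$i$. Set $B_1=C_1^T=[I\ \ 0]$ and $D_{21}=D_{12}^T=[0\ \ I]$. Then A1--A4 hold.
By the PBH test, $(A,B_2P_u^T)$ is stabilizable exactly when columns $i$ and $j$
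of $P_u$ are independent for every edge $\{i,j\}$. The same holds for
detectability and $P_y$. Independence forces $i$ and $j$ into different
clusters, and for unit weights this is also sufficient. Hence $\Delta_3<\infty$
if and only if the graph is $3$-colorable.
\end{proof}

\section{Example: Consensus Network}

Consider the model used in \cite[Section VI]{xc}. Here $A=-\mathcal L$ for the
Laplacian $\mathcal L$ of an undirected graph, $B_2=C_2=I$,
$B_1=C_1^T=[\rho I\ \ 0]$ with $\rho>0$, and $D_{21}=D_{12}^T=[0\ \ I]$. The
matrix $A$ is not Hurwitz. Take unit weights and $\Pi_u=\Pi_y=\Pi$. Suppose that
each cluster induces a subgraph with algebraic connectivity at least
$\lambda>0$, and that the edges from any node to other clusters have total
weight at most $d$. Then $\bPi\mathcal L\bPi\succeq\lambda\bPi$ and
$\bar\sigma(\Pi\mathcal L)\le2d$.

Choose $F=L^T=\Pi\mathcal L-\Pi$. The matrix $A+F=-\bPi\mathcal L-\Pi$ is block
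triangular with respect to $\Pi$ and is Hurwitz, so these gains are compatible.
At any frequency, an input $v=\bPi v$ to $T_{12}$ produces a state $x=\bPi x$
with $\|x\|\le\|v\|/\lambda$, and the output $(\rho x,\ v+\Pi\mathcal Lx)$. As
$v\perp\Pi\mathcal Lx$ and $T_{21}=T_{12}^T$, Theorem \ref{gap} gives
\[
\delta^2\le\Delta(P)\le\Big(1+\frac{\rho^2+4d^2}{\lambda^2}\Big)^2\delta^2 .
\]
For $500$ nodes arranged in four unit-weight cliques of size $125$, we have
$\lambda=125$. With $\rho=10$ and $d=2$, the residual $\delta^2$ determines the
gap to within $1.5\%$.

\section{Conclusion}

We extended hierarchical $\Htwo$ synthesis from a given hierarchy to the joint
choice of clusters, weights and controller. For stable plants with diagonal
control and noise weights, and for any fixed $r\ge2$, the best polynomial-time
ratio for the optimality gap has order $\kappa$ unless
$\mathrm P=\mathrm{NP}$. Two questions remain open. One is how far the number of
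clusters in Theorem \ref{refine} can be reduced. The other is whether the
guarantees persist when the full-order Riccati solutions are replaced by
low-rank approximations.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{refine}}

Take $F=0$ and $L=0$. Then $Q=K(I-G_{22}K)^{-1}$, so $K\in\mathcal S(P)$ if and
only if $Q=\Pi_uQ\Pi_y$. By (\ref{pyth}), the gap of $Q$ is
\[
q(Q)=\langle Q-Q_*,\mathcal W(Q-Q_*)\rangle,
\]
where $\mathcal WD$ is the stable part of $G_{12}^\sim G_{12}DG_{21}G_{21}^\sim$.
A2 and A4 give $I\preceq\mathcal W\preceq\kappa I$ and
$\|Q_*\|=\|D_{12}^T\Psi_*D_{21}^T\|\le J_*$. For subspaces
$U\subseteq\mathbb R^{n_u}$ and $Y\subseteq\mathbb R^{n_y}$, let $\Pi_U,\Pi_Y$
be their orthogonal projectors and $\Delta(U,Y)$ the corresponding gap.

\emph{Step 1: enlarging the subspaces.} Let $U_0,Y_0$ be the row spaces of the
hierarchy in Theorem \ref{design}(i). Given $U_t,Y_t$, let $Q_t$ be the optimal
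parameter for this pair. Put $d_t=q(Q_t)$ and $E_t=\mathcal W(Q_*-Q_t)$. Then
$d_0\le4\alpha\kappa\Delta_r$ and $\|E_t\|^2\le\kappa d_t$. From
$q(Q_t+D)=d_t-2\langle E_t,D\rangle+\langle D,\mathcal WD\rangle$ we obtain, for
all $U\supseteq U_t$ and $Y\supseteq Y_t$,
\begin{equation}\label{desc}
d_t-\|\Pi_UE_t\Pi_Y\|^2\le\Delta(U,Y)\le d_t-\kappa^{-1}\|\Pi_UE_t\Pi_Y\|^2 .
\end{equation}
Let $m=\lceil16r\kappa/\epsilon\rceil$. Form $U_{t+1}$ by adding to $U_t$ the
$m$ leading eigenvectors of the Gram matrix of the rows of $E_t$, or all of them
if there are fewer. Form $Y_{t+1}$ in the same way from the columns.

Take any $r$-hierarchy $P$, and add its row spaces to $U_{t+1},Y_{t+1}$ to get
$U,Y$. This adds at most $r$ orthonormal directions on each side. They are
orthogonal to the leading eigenvectors, so each carries at most $\|E_t\|^2/m$ of
the squared norm of $E_t$. Since $\Delta(U,Y)\le\Delta(P)$, the left side of
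(\ref{desc}) gives
\[
\|\Pi_{U_{t+1}}E_t\Pi_{Y_{t+1}}\|^2\ge d_t-\Delta(P)-2r\kappa d_t/m
\ge(1-\epsilon/8)d_t-\Delta(P).
\]
Take the infimum over $P$ and put
$\bar d=\Delta_r/(1-\epsilon/8)\le(1+\epsilon/7)\Delta_r$. The right side of
(\ref{desc}) yields
\[
d_{t+1}-\bar d\le\big(1-(1-\epsilon/8)/\kappa\big)(d_t-\bar d).
\]
After $\bar t=\lceil2\kappa\ln(40\alpha\kappa/\epsilon)\rceil$ steps, the
parameter $\hat Q=Q_{\bar t}$ satisfies $q(\hat Q)\le(1+\epsilon/4)\Delta_r$.
Also $q(\hat Q)\le d_0$. Each step needs only matrix equations and eigenvalue
problems of size linear in the plant dimensions.

\emph{Step 2: returning to clusters.} The rows $x_i$ of $\hat Q$ span a real
space $\mathcal X$ of dimension at most $k=r+m\bar t$. We may assume
$\mathcal X\ne\{0\}$, since $Q=0$ is feasible for every hierarchy. The rows of
$\Pi_{U_0}\hat Q$ lie on $r$ lines of $\mathcal X$. Let $\rho_i$ be the distance
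from $x_i$ to the nearest of them. Then
\[
\sum_i\rho_i^2\le\|(I-\Pi_{U_0})(\hat Q-Q_0)\|^2\le4d_0,\qquad
\sum_i\|x_i\|^2\le2J_*^2+2d_0 .
\]
Put $\theta=\epsilon/(50\alpha\kappa)$ and $j_0=\lceil\log_2(1/\zeta)\rceil$.
Pick a unit vector $c$ on each line. For $j=0,\dots,j_0$, take a
$\theta2^{-j}$-net of the ball of $\mathcal X$ with center $c$ and radius
$2^{1-j}$. By the volume bound, at most
$R=\lceil r(j_0+1)(5/\theta)^k\rceil$ points are needed in total. This $R$ has
the stated size.

For $x_i\ne0$, one of $\pm x_i/\|x_i\|$ is within $\sqrt2\rho_i/\|x_i\|$ of some
$c$. Using the smallest ball around $c$ that contains this vector, we find that
$x_i$ is within $\theta\max\{\sqrt2\rho_i,\,2^{-j_0}\|x_i\|\}$ of the span of a
net point. These $R$ lines therefore have cost at most
$\theta^2(10d_0+2\zeta J_*^2)$. The same holds for the columns.

The nets are used only in the analysis. The algorithm applies Lemma
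\ref{km}(b), with at most $R$ clusters, to the rows and to the columns of
$\hat Q$. The resulting hierarchy $P$ satisfies
\[
e:=\kappa\|\hat Q-\Pi_u\hat Q\Pi_y\|^2\le4\alpha\kappa\theta^2(10d_0+2\zeta J_*^2)
\le160\alpha^2\kappa^2\theta^2(\Delta_r+\zeta J_*^2).
\]
Consequently,
\[
\Delta(P)\le\Big(\sqrt{q(\hat Q)}+\sqrt e\Big)^2
\le\Big(1+\frac\epsilon4\Big)^2\Delta_r+\frac{5e}\epsilon
\le(1+\epsilon)\Delta_r+\zeta J_*^2 .
\]
\qed

\subsection*{Proof of Lemma \ref{real}}

Define $\mathcal W$ from $G_{12}$ and $G_{21}$ as in the previous proof, and put
$X=\mathcal WK^\circ$. Its only pole is $-1$, of order at most seven, and its
rational coefficients are found by partial fractions. Let $Z$ be the strictly
proper part of $-(1-s)^2X$. Let $G_{11}$ be the $3\times3$ block matrix whose
only nonzero block is $Z$, in position $(2,2)$. Then
$G_{12}^\sim G_{11}G_{21}^\sim=Z/(1-s)^2$ has stable part $-X$. This is the
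normal equation stating that $K^\circ$ minimizes $\|G_{11}+G_{12}KG_{21}\|$ over
$\RH_2$.

Realize $G_{11}$, $G_{12}$ and $G_{21}$ with three separate groups of stable
states. Then $G_{22}=0$, and A1--A4 hold by inspection. In $G_{12}$, let $u_i$
drive the single state $\dot v_i=-v_i+u_i$, and let $v=\phi u$ drive the
remaining states. Use the transposed construction for $G_{21}$, so that $y_i$
reads a single state. Assign these two states to subsystem $i$ and all other
states to subsystem $1$. Then $B_2$ and $C_2$ are block-diagonal. \qed

\subsection*{Proof of Theorem \ref{hard}}

A Label Cover instance is a regular bipartite graph on $N$ vertices in which
every edge $(v,v')$ carries a map $\pi$ from $\{1,\dots,\ell\}$ to itself. A
labeling $(i_v)$ satisfies the edge if $\pi(i_v)=i_{v'}$. We use the following
consequence of the PCP and parallel repetition theorems \cite{raz},
\cite[Chapter 22]{ab}. For each $\eta>0$ there is $\ell\ge2$ such that it is
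NP-hard to distinguish instances where some labeling satisfies all edges from
those where none satisfies more than a fraction $\eta$. We take $\eta=1/(4R^2)$
and set
\[
\beta=2^{(\ell+3)/2}\ell^2+\sqrt\ell,\qquad
\theta=1/\lceil42\ell^2(1+\beta)^2\rceil,\qquad
c_R=\theta^2,\qquad M=2g^3h^3/\theta^2 .
\]
Note that $\theta^2\le2^{-\ell-3}$.

\emph{Step 1: the plant.} The nodes are the $\nu=N2^\ell$ pairs $(v,\sigma)$
with $\sigma\in\{\pm1\}^\ell$. Replacing the instance by $\nu$ disjoint copies,
we may assume that $\nu$ is a perfect square. Let
$\mathcal N\subseteq\mathbb R^\nu$ be the space of vectors
\[
x(v,\sigma)=c+\sum_{i=1}^\ell x_{v,i}\sigma_i
\]
such that $x_{v',j}=\sum_{i:\pi(i)=j}x_{v,i}$ for every edge and every $j$, and
such that $t=\sum_ix_{v,i}$ does not depend on $v$. Let $\Lambda$ be the
orthogonal projector onto $\mathcal N^\perp$. Let $a$ be the column vector with
all entries $1/\sqrt\nu$, and $p$ the row vector with entries
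$\sum_i\sigma_i/\sqrt\nu$. Then
\[
\Lambda a=0,\qquad pa=0,\qquad\|p\|^2=\ell,\qquad
px=t\sqrt\nu\quad\text{for }x\in\mathcal N .
\]
A labeling that satisfies all edges gives the unit vector
$x(v,\sigma)=\sigma_{i_v}/\sqrt\nu$, which solves
\begin{equation}\label{aff}
\Lambda x=0,\qquad a^Tx=0,\qquad px=1 .
\end{equation}
Compute the least-norm solution $b$ of (\ref{aff}). If there is none, or if
$\|b\|>1$, reject the instance. Otherwise apply Lemma \ref{real} with
\[
\mu=p+za^T,\qquad H=\frac1\ell\begin{bmatrix}\mu\\\Lambda\end{bmatrix},\qquad
K^\circ=\phi\big(-ab^T-ba^T+z\,bb^T+Mz^2aa^T\big).
\]
All data are rational and computable in polynomial time, and
$\|H\|_\infty^2\le(\ell+2)/\ell^2\le1$. Since $\mu a=z$ and $\mu b=1$,
\begin{equation}\label{target}
\Lambda K^\circ=0,\qquad K^\circ\Lambda=0,\qquad\mu K^\circ\mu^T=\phi(-z+Mz^4).
\end{equation}

\emph{Step 2: satisfiable instances give (a).} Let $x$ come from a satisfying
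labeling. Partition the nodes by the sign of $x$ and use unit weights, so that
the row space is spanned by $a$ and $x$. Let $K$ be $K^\circ$ with $b$ replaced
by $x$. Then $K$ belongs to this hierarchy. With $e=x-b$,
\[
D=K-K^\circ=\phi\big((zb-a)e^T+e(zb-a)^T+z\,ee^T\big).
\]
We have $H(zb-a)=0$ and $He=0$, so $HD=0$ and $DH^T=0$. The gap is therefore at
most $4\|D\|^2$. Minimality of $b$ gives $e\perp b$, hence $\|e\|\le1$. The two
Laguerre coefficients of $D$ are $-ae^T-ea^T$ and $xx^T-bb^T$, each of norm at
most $2$. Thus $\|D\|^2\le4$, which proves (a).

From now on, assume that no labeling satisfies more than a fraction $\eta$ of
the edges.

\emph{Step 3: vectors with few values.} We claim that if $x\in\mathbb R^\nu$
takes at most $R$ values outside a set of at most $N/8$ exceptional nodes, then
\begin{equation}\label{few}
|px|\le\beta\|\Lambda x\| .
\end{equation}
Let $x_{v,i}$ and $t$ be the coefficients of $\tilde x=x-\Lambda x\in\mathcal N$.
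Then $|px|\le|t|\sqrt\nu+\sqrt\ell\,\|\Lambda x\|$. This settles the case $t=0$.
Otherwise we scale $x$ so that $t=1$.

Call a vertex \emph{good} if none of its nodes is exceptional and the entries of
$\Lambda x$ at all its nodes are smaller than $\ell^{-2}$ in absolute value. Let
$S_v=\{i:|x_{v,i}|\ge\ell^{-2}\}$, which is nonempty because $t=1$. For a good
$v$, start from $\sigma_i=-\mathrm{sign}(x_{v,i})$ on $S_v$ and flip these
coordinates one at a time. Each flip raises $\tilde x$ by at least $2\ell^{-2}$,
so it strictly raises $x$. Hence $|S_v|<R$.

On any edge $(v,v')$, some $j$ has $|x_{v',j}|\ge1/\ell$. Then $j\in S_{v'}$,
and some $i$ with $\pi(i)=j$ lies in $S_v$. Independent uniform labels from the
sets $S_v$ thus satisfy an edge with two good endpoints with probability at
least $R^{-2}$. If at most $N/4$ vertices were bad, then by regularity at least
half of the edges would have two good endpoints. Some labeling would then
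satisfy a fraction $1/(2R^2)>\eta$, which is excluded.

So more than $N/4$ vertices are bad, and more than $N/8$ of them carry an entry
of $\Lambda x$ of size at least $\ell^{-2}$. This gives
$\|\Lambda x\|^2\ge\nu/(2^{\ell+3}\ell^4)$, and (\ref{few}) follows.

\emph{Step 4: the weights are nearly constant.} Suppose that (b) fails. Then
some $R$-hierarchy contains a controller $K=\phi\sum_kK_kz^k$ with gap below
$\theta^2g^2h^2$. Each coefficient satisfies $K_k=\Pi_uK_k\Pi_y$. By (\ref{lag})
and (\ref{blocks}), the coefficients $D_k$ of $D=K-K^\circ$ have norm at most
$2gh$. Hence $\|K_0\|,\|K_1\|\le4gh$. From $\bPi_uD_2=-M\bPi_uaa^T$ we also get
$\|\bPi_ua\|\le2gh/M=\tau^2$, where $\tau=\theta/(gh)$.

For an input cluster $\mathcal I$, let $\vartheta_{\mathcal I}$ be the angle
between the lines spanned by its weights and by the constant vector on
$\mathcal I$. Then
\[
\sum_{\mathcal I}\frac{|\mathcal I|}{\nu}\sin^2\vartheta_{\mathcal I}
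=\|\bPi_ua\|^2\le\tau^4 .
\]
The clusters with $\sin\vartheta_{\mathcal I}>\tau$ therefore contain at most
$\tau^2\nu\le N/8$ nodes. Replace the weights on all other clusters by ones, and
call the new projector $\Pi_u'$. Then $\bar\sigma(\Pi_u'-\Pi_u)\le\tau$, and
(\ref{few}) holds on the range of $\Pi_u'$. Define $\Pi_y'$ in the same way. The
matrices $K_k'=\Pi_u'K_k\Pi_y'$ satisfy
\begin{equation}\label{pert}
\|K_k'-K_k\|\le2\tau\cdot4gh=8\theta,\qquad k=0,1 .
\end{equation}

\emph{Step 5: the contradiction.} Write $HDH^T=\phi\sum_kX_kz^k$. The first two
coefficients of $\phi^2HDH^T$ are $X_0/4$ and $(X_1+2X_0)/4$. By (\ref{lag}) and
(\ref{blocks}), each has norm at most $\sqrt2\,\theta$, so $\|X_1\|\le17\theta$.
Moreover,
\[
X_1=H_0D_1H_0^T+H_1D_0H_0^T+H_0D_0H_1^T,\qquad
\bar\sigma(H_0),\bar\sigma(H_1)\le1 .
\]
By (\ref{pert}), replacing $K_0,K_1$ with $K_0',K_1'$ changes $X_1$ by at most
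$24\theta$. Put $K'=K_0'+zK_1'$ and $\theta'=41\ell^2\theta$, and let $[\cdot]$
denote the coefficient of $z$ in a polynomial. Using (\ref{target}), the four
blocks of the modified $X_1$ give
\begin{equation}\label{four}
|[\mu K'\mu^T]+1|\le\theta',\quad\|\Lambda[K'\mu^T]\|\le\theta',\quad
\|[\mu K']\Lambda\|\le\theta',\quad\|\Lambda K_1'\Lambda\|\le\theta' .
\end{equation}
The polynomial $(\mu-p)K'(\mu-p)^T=z^2a^TK'a$ has no term of degree one.
Therefore
\[
[\mu K'\mu^T]=p[K'\mu^T]+[\mu K']p^T-pK_1'p^T .
\]
The vectors $[K'\mu^T]$ and $[\mu K']^T$ lie in the ranges of $\Pi_u'$ and
$\Pi_y'$. By (\ref{few}) and (\ref{four}), each of the first two terms is at
most $\beta\theta'$ in absolute value. For the third, apply (\ref{few}) to
$K_1'p^T$ and then to each row of $\Lambda K_1'$:
\[
|pK_1'p^T|\le\beta\|\Lambda K_1'p^T\|\le\beta^2\|\Lambda K_1'\Lambda\|
\le\beta^2\theta' .
\]
The first inequality in (\ref{four}) now gives
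$1\le(1+\beta)^2\theta'\le41/42$. This contradiction proves (b). \qed

\end{document}
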